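# Exact confounding of exogenous and endogenous factors in a chain of events

Claude

*Autonomous unpublished manuscript*

**Abstract.** Events may cluster because the environment fluctuates or because each event provokes others. In the inhomogeneous Hawkes process, the second effect is measured by the reproduction ratio $\alpha$ multiplying an excitation kernel $\phi$. We ask whether the law of the event times determines $\alpha$ when the environment is an unobserved random process of unknown law. On a finite window, for nonzero absolutely continuous kernels whose derivative has bounded variation, we prove that $\alpha$ is determined in every environment if and only if $\phi(0)=0$. For an infinite stationary series, the failure persists for every log-convex kernel of finite initial slope, including the modified Omori power law and positive sums of exponentials. Around each $\alpha\in(0,1)$ there is an explicit interval of reproduction ratios that, with suitable environments, generate one and the same mixing point process. These environments are built from a hidden two-type branching population, and they jump. Some discontinuity is necessary: a stationary series has at most one explanation with a nonzero continuous kernel and an environment with continuous paths.

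## I. Introduction

Earthquakes, online activity and financial transactions arrive in bursts [1–3]. A burst may reflect a change in the surroundings, a chain reaction among the events, or both. In the Hawkes process [4], the chain reaction is summarized by the reproduction ratio $\alpha$. This number is the fraction of events that are endogenous, and it sets the expected size $1/(1-\alpha)$ of the cascade started by an intervention. Its estimate is known to be sensitive to assumptions about the environment [5].

Koyama and Shinomoto [6] proposed a decoder that estimates $\alpha$ together with a fluctuating exogenous rate. Their phase diagrams contain regimes in which the decoder misses one of the two factors, and they suggested that some failures would affect even the best estimator. This raises a question that precedes the choice of a decoder. If the entire law of the event times were known, would it determine how the activity divides into exogenous and endogenous parts?

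The closest result is due to Petrillo [7]. He proved that a stationary Hawkes process with a constant background and a nonzero continuous kernel has a purely exogenous explanation precisely when the kernel is exponential. One might hope that the exponential is an isolated accident, and that a power-law or multi-exponential kernel makes $\alpha$ recoverable.

Here we show that it is no accident. We construct families of models that have different reproduction ratios and exactly the same law of event times.

- On a finite window, the construction works for every sufficiently regular kernel with $\phi(0)>0$, and no such family exists when $\phi(0)=0$ (Theorem 1).
- For a stationary series, it works for every log-convex kernel of finite initial slope, at every level of excitation below criticality (Theorem 2).
- Conversely, two environments that conceal a difference between nonzero continuous kernels must agree modulo one, when each is measured in units of its kernel's initial height. It follows that, for stationary series with nonzero excitation, continuity of the environment restores uniqueness (Theorem 3).

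## II. Methods

### A. Explanations of a series of events

We first draw a measurable random function $\nu(t)\ge0$, the *environment*. Given $\nu$, the events $N=\{t_j\}$ occur at the rate

$$
\lambda(t)=\nu(t)+\sum_{t_j<t}h(t-t_j),\qquad h=\alpha\phi . \tag{1}
$$

Equivalently, immigrants arrive as a Poisson process of rate $\nu$, and each event at $t$ independently has children at rate $h(\cdot-t)$ [8]. Throughout the paper, $h$ is nonnegative and continuous on nonnegative lags. We consider two settings.

- **Window.** Time runs over $I=[0,T]$, with no earlier events. The environment is almost surely integrable, and $\mathbb P(\int_J\nu>0)>0$ for every interval $J\subset I$ of positive length.
- **Stationary.** Time runs over $I=\mathbb R$. The environment is stationary with $0<\mathbb E\nu(0)<\infty$, and $\int_0^\infty h<1$.

An *explanation* $(h,\nu)$ consists of a kernel and the law of an environment. Two explanations are *equivalent* if they give $N$ the same law.

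For an integrable $g:I\to[0,1]$, the branching construction gives [8, 9]

$$
\mathbb E\prod_j\bigl(1-g(t_j)\bigr)=\mathbb E\exp\Bigl(-\int_I\nu u\Bigr), \tag{2}
$$

where $u$ is the unique integrable $[0,1]$-valued solution of

$$
1-u=(1-g)e^{-U},\qquad U(t)=\int_{I\cap(t,\infty)}h(s-t)u(s)\,ds . \tag{3}
$$

The values of (2) for $g$ of bounded support determine the law of $N$. If $g$ vanishes after a time $T$, then so do $u$ and $U$. In the window setting we extend these functions by zero after $T$.

### B. A memory equation for the kernel

We call $\phi\ge0$ *regular* on $[0,T]$ if it is not identically zero, is absolutely continuous, and has a derivative of bounded variation. Every nonzero $C^2$ kernel is regular. When $\phi(0)>0$, we write

$$
p=\phi/\phi(0),\qquad k=\alpha\phi(0),\qquad h=kp .
$$

**Lemma 1.** *In each of the following cases there are $\beta\ge0$ and a finite signed measure $\pi$ on $[0,\infty)$ such that*

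$$
p'(t)=-\beta p(t)+\int_{[0,t]}p(t-s)\,\pi(ds) \tag{4}
$$

*for almost every lag $t$ in the domain of $p$.*

*(a) $\phi$ is regular on $[0,T]$ and $\phi(0)>0$. Here one can take $\beta=0$.*

*(b) $\phi$ is a positive log-convex probability density on $[0,\infty)$ with finite right derivative $\phi'(0)$. Here one can take $\beta=|\phi'(0)|/\phi(0)$ and $\pi\ge0$, of total mass $\beta-\phi(0)$.*

The proof is in Appendix A. Part (b) belongs to the classical theory of renewal sequences and regenerative phenomena [10, 11].

Let $\pi=\pi^+-\pi^-$ be the Jordan decomposition, and define

$$
P^\pm f(t)=\int f(t+s)\,\pi^\pm(ds),\qquad B=\beta-P^++P^-,\qquad b=\beta-\pi([0,\infty)).
$$

Thus $B$ multiplies constants by $b$. **A dot denotes $-d/dt$**, because all our equations run backward in time. Differentiating $U$ in (3) and using (4) gives

$$
\dot U=ku-BU\quad\text{almost everywhere}. \tag{5}
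$$

### C. A hidden population with two types

We seek an environment consisting of a deterministic part plus $k$ times the size of a hidden population. The population evolves without reference to $N$. Its backward equations must have nonnegative reproduction coefficients, and the resulting law of $N$ must not depend on $k$. The following system meets both requirements.

Fix constants $0<k_-<k_+$ and $C_1,C_2$, and put $\psi(k)=b\log k-k$. We call $k$ *admissible* if $k_-\le k\le k_+$ and

$$
d_1:=C_1-\psi(k)\ge0,\qquad d_2:=\psi(k)-C_2\ge0 .
$$

For a pair of functions $z=(\zeta,\eta)$ with $0\le\zeta<1$ and $\eta\ge0$, set

$$
\ell=-\log(1-\zeta),\qquad S=\frac{\zeta+\eta}{1-\zeta},\qquad R=S\,P^+S+(1+S)\,P^-S .
$$

The system is

$$
\dot z=-kuz+F[z]\quad(t<T),\qquad z(t)=z_*\quad(t\ge T), \tag{6}
$$

where $z_*=(\zeta_*,\eta_*)=(1-k/k_+,\;k/k_--1)$ and

$$
\begin{aligned}
F_1&=k+(1-\zeta)\bigl[C_1-b\log k-B\ell+R\bigr],\\
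F_2&=-k+(1+\eta)\bigl[b\log k-C_2+B\ell+P^+S\bigr]-\beta(\zeta+\eta).
\end{aligned} \tag{7}
$$

#### Positivity

Using $(1-\zeta)S=\zeta+\eta$ and $(1-\zeta)(1+S)=1+\eta$, we expand (7) as

$$
\begin{aligned}
F_1={}&d_1-(\beta-k+d_1)\zeta+\beta\sum_{j\ge2}\frac{\zeta^j}{j(j-1)}\\
&+P^+\ell+\zeta P^+(S-\ell)+\eta P^+S\\
&+P^-(S-\ell)+\zeta P^-\ell+\eta P^-S,\\[4pt]
F_2={}&d_2-(\beta-k-d_2)\eta+\beta(\ell-\zeta)+\beta\eta\ell\\
&+(1+\eta)\bigl[P^+(S-\ell)+P^-\ell\bigr].
\end{aligned} \tag{8}
$$

The power series $\ell$, $\ell-\zeta$ and $S$ have nonnegative coefficients. So does

$$
S-\ell=\sum_{j\ge2}\Bigl(1-\frac1j\Bigr)\zeta^j+\eta\sum_{j\ge0}\zeta^j .
$$

Hence, for admissible $k$ and any positive $c\ge\beta+d_1$, **every coefficient of $F^c[z]:=F[z]+cz$ is nonnegative**.

The second type is needed because the memory of the kernel produces negative terms, such as $-\zeta P^+\ell$, which cannot be birth rates. The quantity $S$ dominates $\ell$ coefficient by coefficient and absorbs them. As the next proof shows, $S$ is also independent of $k$, so this repair leaves no trace of $k$ in the data.

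#### Invariance

**Lemma 2.** *Fix $g$ vanishing after $T$. For an admissible $k$, let $u,U$ solve (3) with $h=kp$. Let $z$ be a bounded, nonnegative, locally absolutely continuous solution of (6) with $\sup\zeta<1$. Then*

$$
Y=\frac{(1-\zeta)e^U}{k},\qquad Z=\frac{(1+\eta)e^U}{k}
$$

*do not depend on $k$.*

*Proof.* Put $A=e^U/k$. Equations (3) and (5), together with $\log Y=U-\ell-\log k$, give

$$
\dot A=A(ku-BU),\qquad kA(u-1)=g-1,\qquad BU=B\log Y+B\ell+b\log k .
$$

Substitute these and (7) into $\dot Y=-A\dot\zeta+(1-\zeta)\dot A$ and $\dot Z=A\dot\eta+(1+\eta)\dot A$. The result is

$$
\begin{aligned}
\dot Y&=g-1-Y\,[\,C_1+R+B\log Y\,],\\
\dot Z&=g-1+Z\,[\,P^+S-C_2-B\log Y\,]-\beta(Z-Y).
\end{aligned} \tag{9}
$$

Since $S=Z/Y-1$, this is a closed system that does not contain $k$. Its data, $Y=1/k_+$ and $Z=1/k_-$ on $[T,\infty)$, do not contain $k$ either.

The functions $Y,Z,1/Y$ are bounded. On such functions, the right side at time $t$ is Lipschitz in the supremum norm on $[t,\infty)$. Gronwall's inequality gives uniqueness. ∎

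## III. Results

### A. An exact criterion on a finite window

**Theorem 1.** *In the window setting, let $\phi$ be regular on $[0,T]$ and let $\alpha_0>0$.*

*(a) If $\phi(0)>0$, there are environments $\nu_\alpha$, for all $\alpha$ in an open interval containing $\alpha_0$, such that the explanations $(\alpha\phi,\nu_\alpha)$ are all equivalent.*

*(b) If $\phi(0)=0$, then for every environment $\nu$, every explanation equivalent to $(\alpha_0\phi,\nu)$ has kernel $\alpha_0\phi$.*

Among regular kernels, only the onset matters. The kernel need not be monotone, and the window can be arbitrarily long, although the interval in (a) depends on its length. Part (a) is proved in Appendices B and C, and part (b) in Appendix D.

### B. A single stationary series

The next theorem gives an ambiguity that does not shrink as the record grows. It covers the modified Omori kernel $\theta(1+t)^{-1-\theta}$ for every $\theta>0$, and every finite positive mixture of exponentials.

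**Theorem 2.** *Let $\phi$ be a positive log-convex probability density on $[0,\infty)$ with finite $\phi'(0)$, and put*

$$
\omega=\frac{|\phi'(0)|}{\phi(0)^2}-1\ge0 .
$$

*For every $\alpha_0\in(0,1)$ and $\Lambda>0$, there is one stationary mixing point process of mean rate $\Lambda$ that has an explanation $(\alpha\phi,\nu_\alpha)$ for every $\alpha$ with*

$$
\Bigl|\log\frac{\alpha}{\alpha_0}\Bigr|\le\frac{1-\alpha_0}{25(1+\omega)} . \tag{10}
$$

*Each $\nu_\alpha$ is a stationary mixing step function, with finite mean, bounded below by a positive constant.*

*More generally, let $0<\alpha_-<\alpha_+<1$, $r=\alpha_+/\alpha_-$ and $\sigma=r-1$ satisfy*

$$
\frac{2\omega\sigma r}{1-\alpha_+}+\frac{\sigma\,[1+\omega(r+1)]}{r\,(1-\alpha_-)}<1 . \tag{11}
$$

*Then, with $\chi(\alpha)=\log\alpha-\alpha$, the range (10) can be replaced by the set of $\alpha\in(0,1)$ such that*

$$
\chi(\alpha_-)+\log r-\frac{\sigma}{r}+\frac{\omega\sigma^2}{r}\;\le\;\chi(\alpha)\;\le\;\chi(\alpha_+)-\omega\sigma^2 . \tag{12}
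$$

The proof is in Appendices B and C. Table I evaluates three cases of (11) and (12).

| Kernel $\phi(t)$ | $\omega$ | $(\alpha_-,\alpha_+)$ | Values of $\alpha$ sharing one law |
|---|---|---|---|
| $(1+t)^{-2}$ | $1$ | $(5/11,\ 1/2)$ | $0.467$ to $0.490$ |
| $\frac12e^{-t}+e^{-2t}$ | $1/9$ | $(1/3,\ 1/2)$ | $0.385$ to $0.473$ |
| $\frac12e^{-t}+e^{-2t}$ | $1/9$ | $(4/5,\ 9/10)$ | $0.838$ to $0.885$ |

*Table I. Intervals of reproduction ratios that are exactly confounded.*

In the last row, the explanations agree on every statistic of the event times. Yet their predictions for the mean cascade started by one injected event range from about $6.2$ to $8.7$. By the triangle inequality, any estimator of $\alpha$ has mean absolute error at least half the length of the interval at one of its endpoints, even if it uses the infinite record.

### C. What every ambiguity must look like

The environments above jump by integer multiples of the kernel height $k$. The following converse shows that this integer structure is forced.

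**Theorem 3.** *In either setting, let $(h_1,\nu_1)$ and $(h_2,\nu_2)$ be equivalent explanations with continuous kernels. Put $k_i=h_i(0)$, and suppose $k_1\ge k_2$.*

*(a) If $k_1=0$, then $h_1=h_2$. If $k_1>0$, then $h_2=(k_2/k_1)h_1$.*

*(b) If $k_2>0$, there is a set $D\subset I$ of full Lebesgue measure such that, for all $\tau_1,\dots,\tau_m\in D$, the joint law of*

$$
\Bigl(N,\ \frac{\nu_i(\tau_1)}{k_i}\bmod1,\ \dots,\ \frac{\nu_i(\tau_m)}{k_i}\bmod1\Bigr)
$$

*is the same for $i=1$ and $i=2$.*

*(c) In the stationary setting, suppose that neither kernel is identically zero and that both environments have continuous paths. Then $h_1=h_2$, and $\nu_1,\nu_2$ have the same law.*

The proof is in Appendix D. Part (c) needs no modulus of continuity, no separation of timescales, and no moment beyond the first.

For example, the decoder of Ref. [6] reports only endogenous activity when an Ornstein–Uhlenbeck input has the same timescale as the kernel. Take the positive part of that input as the environment, with $\alpha>0$. By part (c), no other continuous environment, and in particular no constant one, explains the data with a nonzero kernel. Within that class, the information needed to separate the factors is present in the law.

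## IV. Discussion

The distinction between true and apparent contagion goes back at least to Feller [12]. For Hawkes processes it has been studied in three main ways.

First, one can fit a flexible or random background together with the kernel [6, 13, 14]. Theorems 1 and 2 show that, for the kernels they confound, such a method must restrict the environment if it is to be consistent. Theorem 3(c) supplies a weak restriction that guarantees uniqueness once excitation is known to be present.

Second, one can compare moments. Second-order statistics determine the kernel when the background is constant [15]. They do not exclude a fluctuating background, as Hawkes already observed [4]. Jung and Lee [16] extended that observation to several streams and obtained generic local identification in parametric families from third-order cumulants. Our examples agree in law, so statistics of no order can separate them.

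Third, one can compare complete laws, as Petrillo did [7]. For an exponential kernel, Lemma 1(b) gives $\pi=0$. The first equation of (6) then decouples and is a discrete counterpart of his continuous-state branching process. The gamma transform in Appendix D also has a precedent in his analysis of a constant background. The new ingredients here are the two-type system, which remains positive for non-exponential kernels, and the invariance modulo one. There is no conflict with his theorem, since we compare positive reproduction ratios in random environments.

Theorems 1(a) and 2 show that ambiguous laws exist, not that every law is ambiguous. The intervals we obtain can be narrow, and we do not claim that they are maximal. We have not obtained a full criterion in the stationary setting, or treated kernels that are unbounded at the origin. Theorem 3(c) leaves out purely exogenous competitors and does not bound the length of record needed for estimation.

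## Appendix A: Derivation of the memory equation

We prove Lemma 1.

**(a)** Let $q$ be a finite signed measure on $[0,T]$ with $q([0,t])=p'(t)$ almost everywhere. Since $p'$ is bounded, the series

$$
\pi=\sum_{j\ge0}(-1)^j\,q*(p')^{*j},
$$

restricted to $[0,T]$, converges in total variation. It satisfies $\pi+\pi*p'=q$ there. Integrating over $[0,t]$ and using $p(0)=1$ gives $(\pi*p)(t)=p'(t)$ almost everywhere. This is (4) with $\beta=0$.

**(b)** We use Kaluza's theorem [10]: if $p_0=1$, $p_n>0$ and $p_n^2\le p_{n-1}p_{n+1}$ for $n\ge1$, then

$$
\Bigl(\sum_{n\ge0}p_ny^n\Bigr)^{-1}=1-\sum_{j\ge1}f_jy^j\qquad\text{with all }f_j\ge0 .
$$

Apply it to $p_n=p(n\varepsilon)$, for which $f_1=p(\varepsilon)$. The positive measure $\sum_{j\ge2}\varepsilon^{-1}f_j\delta_{j\varepsilon}$ has Laplace transform

$$
\frac{1-p(\varepsilon)e^{-\varepsilon x}}{\varepsilon}-\frac1{\varepsilon\sum_np(n\varepsilon)e^{-n\varepsilon x}},\qquad x>0 .
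$$

The function $p$ is convex and integrable, hence decreasing. As $\varepsilon\downarrow0$, the transform therefore converges to $x+\beta-1/\hat p(x)$, where $\beta=-p'(0)$ and $\hat p$ is the Laplace transform of $p$.

This limit tends to $\beta-\phi(0)$ as $x\downarrow0$. By the continuity theorem, it is the transform $\hat\pi$ of a positive measure of that mass. Finally, $x\hat p-1=(-\beta+\hat\pi)\hat p$ is the transform of (4). ∎

## Appendix B: Construction of the environment

Fix an admissible $k$ and a positive $c\ge\beta+d_1$.

### 1. Population functionals

A *family* $\xi$ is a finite, possibly empty, multiset of bounded intervals, thought of as lifetimes. Let $n_\xi(s)$ be the number of these intervals containing $s$. A *population functional* is a map

$$
u\longmapsto\int\exp\Bigl(-k\int n_\xi u\Bigr)M(d\xi),\qquad u\ge0,
$$

where $M$ is a finite positive measure on families. Its value at $u=0$ is the mass of $M$.

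The following operations can be carried out on the representing measures.

- A nonnegative constant is a mass on the empty family.
- A product of functionals corresponds to taking the union of families under the product measure.
- Multiplication by $\exp(-k\int_t^su)$ adds the interval $[t,s)$.
- Sums, and integrals against positive measures, correspond to sums and integrals of the measures, provided the total mass is finite.

Each operation is increasing in the measures and preserves measurable dependence on time.

### 2. Solving the backward equations

In the window setting, we keep $z=z_*$ after $T$ and write (6) as

$$
z(t)=z_*e^{-\int_t^T(c+ku)}+\int_t^Te^{-\int_t^s(c+ku)}F^c[z](s)\,ds,\qquad 0\le t\le T. \tag{B1}
$$

In the stationary setting we use

$$
z(t)=\int_t^\infty e^{-\int_t^s(c+ku)}F^c[z](s)\,ds,\qquad t\in\mathbb R. \tag{B2}
$$

Iterate the relevant equation starting from $z^{(0)}=0$ on $I$. By (8), each step uses only the operations listed above. Appendix C verifies the following two properties for suitable choices of the constants.

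**(P1)** At $u=0$, the iterates are bounded, and their first components are bounded away from $1$, uniformly in time and in the number of steps.

Under (P1), the iterates are population functionals whose measures increase at each step. The measures converge to finite measures $M_t^\zeta,M_t^\eta$, carried by families of intervals in $[t,\infty)$. By monotone convergence, their functionals $z[u](t)$ solve (B1) or (B2), and $0\le z[u]\le z[0]$. In the stationary setting, the measures at time $t$ are translates of those at time $0$.

**(P2)** In the stationary setting, $z[0]=z_*$, and the size $|\xi|=\sum_{J\in\xi}(1+|J|)$ is integrable under both measures.

Under (P2), if $u$ vanishes after $T$, then $z[u](t)=z_*$ for $t\ge T$. Thus $z[u]$ satisfies the hypotheses of Lemma 2 in both settings.

### 3. The environment and the law of the events

The series $\ell[u](t)=\sum_{j\ge1}\zeta[u](t)^j/j$ is a population functional. Let $Q_t$ be its measure. Fix $\mu>0$, draw a Poisson process of pairs $(t,\xi)$ with intensity $\mu\,dt\,Q_t(d\xi)$ for $t\in I$, and define

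$$
\nu(s)=\mu\int_{I\cap(-\infty,s)}h(s-t)\,dt+k\sum_{(t,\xi)}n_\xi(s). \tag{B3}
$$

In the window setting, there are finitely many families, so $\nu$ is almost surely bounded. It is positive for $s>0$, because $h(0)>0$.

In the stationary setting, the first term of (B3) is $\mu\alpha$, and (P2) gives

$$
\int|\xi|\,dQ_0=\frac1{1-\zeta_*}\int|\xi|\,dM_0^\zeta<\infty .
$$

Hence $\nu$ has finite mean, and only finitely many lifetimes meet any bounded interval. Both $\nu$ and the resulting $N$ can be realized as translation-equivariant functions of a homogeneous Poisson process with independent marks. They are therefore stationary and mixing [9].

Now let $g$ have bounded support, and let $u,U$ solve (3). Equation (2) and the Laplace functional of a Poisson process give

$$
\begin{aligned}
\mathbb E\prod_j\bigl(1-g(t_j)\bigr)
&=\exp\Bigl(-\mu\int_I\bigl(U+\ell[0]-\ell[u]\bigr)\,dt\Bigr)\\
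&=\exp\Bigl(-\mu\int_I\log\frac{Y_g(t)}{Y_0(t)}\,dt\Bigr).
\end{aligned} \tag{B4}
$$

Here $Y_g$ and $Y_0$ are the functions of Lemma 2 for the test functions $g$ and $0$. By that lemma, the last expression does not depend on $k$. **All admissible $k$ therefore give the same law of $N$.**

## Appendix C: Choice of the constants

It remains to verify (P1) and (P2).

### 1. Proof of Theorem 1(a)

Use Lemma 1(a), so that $\beta=0$. Put $k_0=\alpha_0\phi(0)$. For $0<\delta\le\min(k_0/2,1/2)$, choose

$$
k_\pm=k_0\pm\delta,\qquad C_1=\psi(k_0)+\delta,\qquad C_2=\psi(k_0)-\delta,\qquad c=1 .
$$

The admissible values of $k$ include a neighborhood of $k_0$. For all admissible $k$, we have $d_1,d_2\le2\delta\le c$ and $\zeta_*,\eta_*\le4\delta/k_0$.

By (8), there is $L>0$, depending only on $k_0$ and the total variation of $\pi$, such that whenever $0\le\zeta,\eta\le1/2$,

$$
F_i^c[z](s)\le2\delta+L\sup_{s'\ge s}\max\{\zeta(s'),\eta(s')\},\qquad i=1,2 .
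$$

Let $K=4/k_0+2T$, and take $\delta$ so small that $K\delta e^{LT}\le1/2$. Induction in (B1) bounds both components of every iterate by $K\delta e^{L(T-t)}$ on $[0,T]$, since

$$
\frac{4\delta}{k_0}+2\delta T+\int_t^TLK\delta e^{L(T-s)}\,ds=K\delta e^{L(T-t)} .
$$

This proves (P1), and (B4) gives the result. ∎

### 2. Proof of Theorem 2

Use Lemma 1(b). Then $P^-=0$, $b=\phi(0)$ and $k=\alpha b$. The mass of $\pi$ is $\omega b$, and $\beta=(1+\omega)b$. Assume (11), and choose

$$
k_\pm=\alpha_\pm b,\qquad C_1=\psi(k_+)-b\omega\sigma^2,\qquad C_2=\psi(k_-)+b\Bigl(\log r-\frac\sigma r+\frac{\omega\sigma^2}r\Bigr).
$$

Condition (12) says exactly that $C_2\le\psi(k)\le C_1$. It also implies $k_-\le k\le k_+$, because $\chi$ is increasing on $(0,1)$ and $\log r\ge\sigma/r$. Thus $k$ is admissible.

*Equilibrium.* At the constant function $z_*$, we have $S=\sigma$ and $\ell=\log(k_+/k)$. The two square brackets in (7) equal $-k_+$ and $k_-+\beta\sigma/r$, respectively. Since $\zeta_*+\eta_*=(1+\eta_*)\sigma/r$, it follows that $F[z_*]=0$.

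At $u=0$, the iterates of (B2) are constants satisfying $z^{(j+1)}=F^c[z^{(j)}]/c$. By monotonicity they are bounded by $z_*$, which proves (P1).

*Subcriticality.* Let $\mathsf J$ be the Jacobian at $z_*$ of the map $z\mapsto F^c[z]/c$ on constant pairs. It is a nonnegative matrix. For $0<y<1$, consider the positive vector

$$
a=\bigl((1-\zeta_*)y,\ (1+\eta_*)(1-y)\bigr).
$$

In this direction, the derivatives of $\ell$ and $S$ are $y$ and $r$. Differentiating (7) gives

$$
\begin{aligned}
\partial_aF_1&=b(1-\zeta_*)\bigl[-(1-\alpha_+)y+2\omega\sigma r\bigr],\\
\partial_aF_2&=b(1+\eta_*)\Bigl[-(1-\alpha_-)(1-y)+\frac\sigma r\bigl(1+\omega(r+1)\bigr)\Bigr].
\end{aligned}
$$

By (11), some $y$ makes both expressions negative. Then $\mathsf Ja<a$ componentwise, so $\mathsf J$ has spectral radius below one.

The partial derivatives of $F^c$ are increasing in $z$. Consequently, at $u=0$,

$$
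0\le z_*-z^{(j+1)}\le\mathsf J\,(z_*-z^{(j)}),
$$

and $z[0]=z_*$.

Next let $m^{(j)}$ be the vector of integrals of $|\xi|$ under the two measures of the $j$th iterate. One step of (B2) adds one interval, of mean length $1/c$, to a union of earlier families. Size is additive under unions, so

$$
m^{(j+1)}\le(1+1/c)\,z_*+\mathsf J\,m^{(j)} .
$$

The sequence $m^{(j)}$ is therefore bounded, and (P2) follows by monotone convergence.

Appendix B now gives a common law for all $\alpha$ satisfying (12). Its mean rate is positive, finite and proportional to $\mu$, so we can make it equal to $\Lambda$.

*The range (10).* Put $\varepsilon=(1-\alpha_0)/[25(1+\omega)]\le0.04$ and $\alpha_\pm=\alpha_0e^{\pm2\varepsilon}$. Convexity of the exponential gives

$$
r\le1.175,\qquad\sigma\le4.34\,\varepsilon,\qquad1-\alpha_+\ge1-\alpha_0-2.1\,\varepsilon\ge22.9\,(1+\omega)\varepsilon .
$$

The left side of (11) is at most

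$$
\frac{\sigma(2\omega r+1+2\omega)}{1-\alpha_+}\le\frac{4.34\times4.35}{22.9}<1 .
$$

Suppose $|\log(\alpha/\alpha_0)|\le\varepsilon$. Since $d\chi/d\log\alpha=1-\alpha$, both $\chi(\alpha_+)-\chi(\alpha)$ and $\chi(\alpha)-\chi(\alpha_-)$ are at least

$$
\varepsilon(1-\alpha_+)\ge22.9\,(1+\omega)\varepsilon^2\ge(1+\omega)\sigma^2 .
$$

Together with $\log r-\sigma/r\le\sigma^2/2$, this gives (12). ∎

## Appendix D: Analysis of equivalent explanations

### 1. An identity from short intervals

Let $D$ be the set of interior times $t$ at which, for both $i=1,2$,

$$
\frac1\varepsilon\int_t^{t+\varepsilon}|\nu_i(s)-\nu_i(t)|\,ds\longrightarrow0\quad\text{almost surely as }\varepsilon\downarrow0 .
$$

By Lebesgue's differentiation theorem and Fubini's theorem, $D$ has full measure. For continuous environments, it contains every interior time.

To *reweight* an explanation means to multiply the law of its environment by a bounded probability density, keeping the kernel. Define

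$$
L_k(x,\lambda)=(1+kx)^{-\lambda/k}\quad(k>0),\qquad L_0(x,\lambda)=e^{-x\lambda}.
$$

**Lemma 3.** *Suppose two explanations, possibly reweighted, give $N$ the same law. Let $t\in D$, and let $V\ge0$ be a bounded function of the events before $t$. Let $g:I\to[0,1]$ have bounded support and vanish up to time $t$, and put $W=V\prod_j(1-g(t_j))$. Then, for every $x\ge0$,*

$$
\mathbb E_i\Bigl[W\,L_{k_i}\bigl(xe^{-U_i(t)},\lambda_i(t)\bigr)\Bigr] \tag{D1}
$$

*is the same for $i=1,2$. Here $U_i$ is given by (3) with kernel $h_i$.*

*Proof.* We suppress the index $i$. Given $\nu$ and the events before $t$, the later events form a Hawkes process with environment

$$
\lambda^t(s)=\nu(s)+\sum_{t_j<t}h(s-t_j),\qquad s>t .
$$

We have

$$
\frac1\varepsilon\int_t^{t+\varepsilon}|\lambda^t(s)-\lambda(t)|\,ds\longrightarrow0\quad\text{in probability}. \tag{D2}
$$

For the term $\nu$, this holds because $t\in D$. In the window setting the remaining sum is finite and continuous. In the stationary setting its contribution tends to zero in mean, by continuity of translation of $h$ in $L^1$. Reweighting preserves (D2).

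Replace $g$ by the constant $1+y$ on $(t,t+\varepsilon]$, where $-1<y\le0$. Call the corresponding solution of (3) $u_y,U_y$. By the conditional form of (2), the quantity

$$
\mathbb E\Bigl[V\exp\Bigl(-\int_{I\cap(t,\infty)}\lambda^tu_y\Bigr)\Bigr] \tag{D3}
$$

is the same for both explanations. We have $u_y=u$ after $t+\varepsilon$, while on the short interval

$$
u_y=1+ye^{-U_y}.
$$

For every real $y>-1$, this Volterra equation has a unique continuous solution on the short interval, with values between $\min(1,1+y)$ and $\max(1,1+y)$. Its linearization is the identity plus a Volterra operator, which is invertible. By the implicit function theorem, the solution extends analytically to a complex neighborhood of each such $y$. On a small enough neighborhood its real part stays positive, so the integrand of (D3) stays bounded.

Thus (D3) is real analytic on $(-1,\infty)$. Equality between the explanations extends to all $y>0$.

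Take $y=x/\varepsilon$, and set $\vartheta_\varepsilon(v)=\int_{t+\varepsilon-\varepsilon v}^{t+\varepsilon}u_y$ for $0\le v\le1$. Then $0\le\vartheta_\varepsilon\le x+\varepsilon$. By continuity of $h$,

$$
\vartheta_\varepsilon'(v)=\varepsilon+x\exp\bigl(-U(t)-k\vartheta_\varepsilon(v)+o(1)\bigr)
$$

uniformly in $v$. Hence $\vartheta_\varepsilon(1)$ converges to $\vartheta=k^{-1}\log(1+kxe^{-U(t)})$, read as $xe^{-U(t)}$ when $k=0$.

Since $u_y\le1+x/\varepsilon$, (D2) gives $\int_t^{t+\varepsilon}\lambda^tu_y\to\lambda(t)\vartheta$ in probability. By bounded convergence, (D3) tends to

$$
\mathbb E\Bigl[V\exp\Bigl(-\int_{I\cap(t,\infty)}\lambda^tu\Bigr)e^{-\lambda(t)\vartheta}\Bigr].
$$

By the conditional form of (2) again, this equals (D1). ∎

### 2. Proof of Theorems 3(a) and 1(b)

Fix $t\in D$ and put $H_i=\sum_{t_j<t}h_i(t-t_j)$. Both $H_1$ and $H_2$ are functions of the observed past, and $\lambda_i(t)\ge H_i$ under explanation $i$. We use Lemma 3 with $g=0$.

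Suppose first that $k_1>0=k_2$. Take $V=\mathbf 1\{H_2\ge q\}$ with $q>0$. For $i=2$, (D1) is at most $e^{-qx}$. For $i=1$, it is at least

$$
\mathbb P_1\bigl(H_2\ge q,\ \lambda_1(t)\le M\bigr)\,(1+k_1x)^{-M/k_1}
$$

for every $M$. Letting $x\to\infty$ shows that $H_2=0$ almost surely. Every interval contains an event with positive probability, so $h_2$ vanishes at all lags reaching back from $t$ into $I$. Varying $t$ and using continuity gives $h_2\equiv0$, as claimed.

In the remaining cases, put $\kappa_1=\kappa_2=1$ if $k_1=k_2=0$, and $\kappa_i=k_i$ if $k_2>0$. Take $V=\mathbf 1\{H_2/\kappa_2\ge q\}$. For $i=2$, (D1) is at most $e^{-qx}$ or $(1+k_2x)^{-q}$, respectively. Comparing decay rates as $x\to\infty$ gives

$$
\mathbb P_1\bigl(H_2/\kappa_2\ge q,\ \lambda_1(t)/\kappa_1\le q'\bigr)=0\qquad\text{for all }q'<q .
$$

Therefore

$$
\lambda_1(t)/\kappa_1\ge H_2/\kappa_2\qquad\mathbb P_1\text{-almost surely}. \tag{D4}
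$$

Suppose that $h_2/\kappa_2-h_1/\kappa_1\ge\delta>0$ on the set of lags $t-J$, for some bounded interval $J\subset I$ of positive length lying before $t$. Choose $M$ so that, with positive probability,

$$
\int_J\nu_1>0\qquad\text{and}\qquad\nu_1(t)+\sum_{t_j<\inf J}h_1(t-t_j)\le M .
$$

On this event, condition on $\nu_1$ and on the events before $J$. For every $m$, there is positive probability of exactly $m$ events in $J$ and none between $J$ and $t$. Then (D4) gives $M/\kappa_1\ge m\delta$, which fails for large $m$.

Hence $h_2/\kappa_2\le h_1/\kappa_1$. Exchanging the explanations gives equality and proves Theorem 3(a).

For Theorem 1(b), suppose $\phi(0)=0$. A competing kernel that is positive at zero would force $\alpha_0\phi\equiv0$. A competing kernel that vanishes at zero must equal $\alpha_0\phi$. ∎

### 3. Proof of Theorem 3(b)

Fix $t$ and $W$ as in Lemma 3. Put $a_i=k_ie^{-U_i(t)}$, and define finite measures on $[0,\infty)$ by

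$$
m_i(dv)=\mathbb E_i\bigl[W;\ \lambda_i(t)/k_i\in dv\bigr].
$$

Assume $a_1\ge a_2$; the other case is symmetric. With $\gamma=a_2/a_1$ and $y=(1+a_2x)^{-1}$, Lemma 3 reads

$$
\int y^v\,m_2(dv)=\int y^v\Bigl(\frac{\gamma}{1-(1-\gamma)y}\Bigr)^{v}m_1(dv),\qquad0<y\le1 .
$$

The last factor is the generating function of a negative binomial variable. By uniqueness of Laplace transforms, $m_2$ is obtained from $m_1$ by adding a random integer. The two measures therefore agree modulo one.

The variables $W$ determine finite measures on event configurations. Hence the law of $(N,\lambda_i(t)/k_i\bmod1)$ does not depend on $i$. By part (a), $H_1/k_1$ and $H_2/k_2$ are the same function of $N$. Subtracting it proves the claim for a single time.

Suppose the claim holds for $\tau_1,\dots,\tau_{m-1}$. Reweight both explanations by the same bounded nonnegative function of the residues at these times, normalized by its common positive mean. The reweighted explanations still give $N$ the same law. Applying the single-time result to them at $\tau_m$ completes the induction. ∎

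### 4. Proof of Theorem 3(c)

*The kernels agree.* Suppose $h_1\ne h_2$. Since both are nonzero, part (a) gives $k_1>k_2>0$. Under explanation $i$, let $X$ consist of the events before time $0$ and the residues $\nu_i(\tau)/k_i\bmod1$ at all rational $\tau$. By part (b), $X$ has the same law under both explanations.

A continuous path is determined by these residues up to an additive constant. Thus all increments $\nu_i(s)-\nu_i(0)$ are measurable functions of $X$.

We claim that $\nu_i(0)$ is also a function of $X$. Write $\alpha_i=\int h_i$, let $\Lambda$ be the mean event rate, and let $N_T$ count the events in $[-T,0)$. The martingale increment $N_T-\int_{-T}^0\lambda_i$ has mean zero and variance $\Lambda T$. Also,

$$
\mathbb E\Bigl|\int_{-T}^0(\lambda_i-\nu_i)-\alpha_iN_T\Bigr|\le2\Lambda\int_0^\infty h_i(s)\min(s,T)\,ds=o(T).
$$

It follows that, in probability,

$$
\nu_i(0)=\lim_{T\to\infty}\frac1T\Bigl[(1-\alpha_i)N_T-\int_{-T}^0\bigl(\nu_i(s)-\nu_i(0)\bigr)\,ds\Bigr].
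$$

This proves the claim. Hence $\lambda_i(0)/k_i=f_i(X)$ almost surely, for some measurable $f_i\ge0$.

Now apply Lemma 3 at $t=0$ with $g=0$, reweighting by arbitrary bounded nonnegative functions of finitely many residues. A monotone class argument gives, almost surely and for all rational $x\ge0$,

$$
(1+k_1x)^{-f_1(X)}=(1+k_2x)^{-f_2(X)} .
$$

Letting $x\to\infty$ gives $f_1(X)=f_2(X)$. Since $k_1\ne k_2$, both must vanish. This contradicts $\mathbb E\nu_i(0)>0$. Therefore $h_1=h_2$.

*The environments agree.* Let $u_0,U_0$ solve (3) for $g_0(t)=e^{-|t|}$, so that $u_0\ge g_0$. Let $f\ge0$ be bounded with bounded support. For small $\varepsilon>0$, the function $u=u_0-\varepsilon f$ takes values in $[0,1]$ and solves (3) for $g=1-(1-u)e^U$. This is a permitted test function, because

$$
0\le g_0-\varepsilon fe^{U_0}\le g\le u .
$$

By (2), the quantity $\mathbb E_i\bigl[e^{-\int\nu_iu_0}\,e^{\varepsilon\int\nu_if}\bigr]$ is finite and is the same for $i=1,2$.

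Take $f$ to be a nonnegative linear combination of finitely many interval indicators. Uniqueness of moment generating functions shows that the two laws of the environment agree after multiplication by $e^{-\int\nu u_0}$. This weight is almost surely positive and is the same function of the path for both explanations. The laws themselves therefore agree. ∎
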